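# On the Number of Simulations That Any Algorithm Needs When the Projected Hessian Is Known

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider equality constrained problems containing a state equation that is solved iteratively, and ask how many solves of that equation ("simulations") an optimization must cost. We answer this for quadratic programs whose **projected** Hessian is known exactly, in the worst case over all dimensions, in the limit of high accuracy and then of a large bound on the data. Finding the optimal design and state costs two simulations. It costs three if there are further equality constraints, with known reduced Jacobian, and the cross term of the Hessian is not supplied. The lower bounds hold for every randomized algorithm that evaluates the Lagrangian and its gradient, whatever its storage. For nonlinear problems without further constraints, we show that a projected BFGS method attains the value two locally, using no second derivatives.

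## 1. Introduction

Coleman and Conn [1982] showed that a quasi-Newton method for nonlinear programming need only approximate the Hessian of the Lagrangian on the tangent space of the constraints. Their method ignores the cross term between tangent and normal directions, and its rate is 2-step Q-superlinear. Byrd [1985] and Yuan [1985] showed that methods of this kind can indeed need two steps, whereas Byrd [1990] found a related sequence that converges superlinearly in one. These results describe particular iterations. They leave open what can be achieved with the projected Hessian, and whether the missing cross term has an unavoidable cost.

The question matters most in simulation-based design. There the problem is

(1.1) minimize $f(y,u)$, subject to $c(y,u)=0,\ \ h(y,u)=0$.

The state equation $c=0$ determines the state $y=y(u)$ from the design $u$, and the further constraints $h=0$ may be absent. The state equation is solved by an iteration that reduces the error by about a factor $\rho$ per sweep. With

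$$L=\log(1/\epsilon),\qquad r=\log(1/\rho),$$

one **simulation** to accuracy $\epsilon$ takes about $L/r$ sweeps.

Suppose that (1.1) is a quadratic program. If $h$ is absent, the projected Hessian method simulates, takes a tangential step, and simulates again. If $h$ is present, a normal step and one more simulation come first. Adjoint equations are solved alongside. The cost is thus two or three simulations.

It seems wasteful to solve the state equation accurately at designs that are about to be discarded. Much work has therefore gone into iterating on all the variables at once. The one-shot methods of Ta'asan [1991], Griewank [2006] and Hamdi and Griewank [2011] aim at a small ratio of optimization cost to simulation cost, known as the retardation factor. Bosse, Lehmann and Griewank [2014] bound the spectral radius of cycles with several sweeps per design step, preconditioned by an approximate projected Hessian; see also Bonazzoli, Haddar and Vu [2022]. A factor of two is the natural ideal for such cycles, and we claim no novelty for the number itself. Biros and Ghattas [2005] use projected Hessian steps to precondition a Krylov method on the full optimality system. Quirynen, Gros and Diehl [2018] retain the rate of the state solver, but iterate on a sensitivity matrix with one column per design variable.

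To our knowledge, no published result excludes an algorithm that costs a single simulation. The lower bounds of Nemirovsky [1992] concern one linear equation. Those of Dereziński, Epperly and Meyer [2026] allow randomization and are sharp to within a factor of about four. Bounds for affinely constrained minimization, such as that of Salim, Condat, Kovalev and Richtárik [2022], determine only the order of the cost.

Two features make our question harder. First, the successive simulations can be pipelined, each using the latest output of its predecessor, so the usual argument about the degree of a Krylov polynomial cannot yield more than one simulation. Second, a single evaluation verifies a correct answer, so nothing obliges an algorithm to solve the intermediate equations at all.

We prove that the apparent waste cannot be avoided. Put $p=1$ if $h$ is absent and $p=2$ if it is present. For every $K>1$, there are convex quadratic programs, with data bounded in terms of $\rho$ and $K$ and with known projected Hessian and reduced Jacobian, on which **every randomized algorithm** using $N$ evaluations has, with high probability, a state error of at least

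(1.2) $\quad \tfrac14\sqrt{1-\rho^2}\;\sigma^{N+1},\qquad \sigma=\rho^{1/(p+1)}\sqrt{1-K^{-2}}.$

The dimension of these programs grows with $N$. As $K$ increases, (1.2) shows that $p+1$ simulations are necessary. In particular, the cross term responsible for 2-step convergence costs one whole simulation in the worst case.

In section 2 we prove (1.2), together with a version for symmetric positive definite state operators. In section 3 we give the matching upper bounds and analyze a projected BFGS method for nonlinear problems. Section 4 discusses the scope of the results.

## 2. Lower Bounds for Arbitrary Algorithms

### Definitions and Assumptions

Let $\mathcal L=f-\lambda^Tc-\mu^Th$ and $F(u)=f(y(u),u)$. Norms are 2-norms unless marked $F$ for Frobenius.

An **evaluation** returns $\mathcal L$ and its gradient with respect to $(y,u,\lambda,\mu)$ at one point. This is the information needed for one state sweep and one adjoint sweep. **An algorithm may choose each point, and its output, as any measurable function of the earlier answers and a random seed.**

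Fix $0<\rho<1$ and $\Lambda>0$. In the following classes $f$ is quadratic, $c$ and $h$ are affine, the dimensions are arbitrary, and $\|\nabla\mathcal L(0)\|,\|\nabla^2\mathcal L\|\le\Lambda$.

- $\mathcal Q_1(\rho,\Lambda)$: $\|I-c_y\|\le\rho$, $h$ is absent, and $\nabla^2F=I$.
- $\mathcal Q_2(\rho,\Lambda)$: $\|I-c_y\|\le\rho$, $u=(u_1,u_2)$, the Jacobian of $h(y(u),u)$ is $(I,0)$, and $\nabla^2_{u_2u_2}F=I$.
- $\mathcal S(\rho,\Lambda)$: $c_y$ is symmetric with spectrum in $[(1-\rho)^2,(1+\rho)^2]$, $h$ is absent, and $\nabla^2F=I$.

In each class the projected Hessian is the identity, and is therefore known. In $\mathcal S$, the number $\rho$ is the Chebyshev (or conjugate gradient) rate for the state equation.

Our hard problems are built in the full Fock space of operator theory. Fix integers $p,m\ge1$ and a scalar $K>1$, and put $\omega=1-\rho^2$. Let $\mathcal F$ be the real Hilbert space with an orthonormal basis indexed by pairs consisting of a finite word in the letters $0,\dots,p$ and a label in $\{1,\dots,m\}$. The basis vectors with empty word are the columns of $b=(b_1,\dots,b_m)$.

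Let $S_i$ prefix the letter $i$ to a word. The $S_i$ are isometries whose ranges are orthogonal to each other and to $b$. Define

$$P_i=S_iS_i^T,\qquad \Pi_j=I-P_{j+1}-\dots-P_p,\qquad \Theta=P_0+\sqrt\omega\,(I-P_0),$$

where $0\le j\le p$ and $\Pi_p=I$, and let

(2.1) $\quad A=\rho S_0,\qquad J_j=K\omega^{-1/2}S_j\Pi_{j-1}\Theta\quad(1\le j\le p).$

Then

(2.2) $\quad \|A\|\le\rho,\qquad \|J_j\|\le K/\sqrt\omega,\qquad P_jJ_j=J_j,\qquad J_jP_i=0\ \ (i\ge j).$

The right-hand side of the state equation at the solution will be

$$X=(I+J_p)\cdots(I+J_1)b=(I+KS_p)\cdots(I+KS_1)b .$$

It satisfies

(2.3) $\quad P_0X=0,\qquad S_j^TX=K\Pi_{j-1}X\quad(1\le j\le p).$

Given subspaces $V_k$, define

$$\mathcal E_k=\Theta(I-A)V_k,\qquad \mathcal K_k=\operatorname{span}b\ \oplus\ S_0V_k\ \oplus\ \bigoplus_{j=1}^pS_j\Pi_{j-1}\mathcal E_k .$$

We call the sequence **admissible** if $V_0=\{0\}$ and $V_k=V_{k-1}+\operatorname{span}v_k$ with $v_k\in\mathcal K_{k-1}$. One should think of $V_k$ as the span of the states submitted so far, and of $\mathcal K_k$ as everything that can be formed from the answers.

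**Lemma 2.1**

For an admissible sequence the following hold.

(a) $\mathcal K_k$ contains $V_k$, $AV_k$, $\mathcal E_k$ and every $J_j(I-A)V_k$. It is invariant under $A^T$ and all $P_i$ and $J_j^T$. It involves only words of length at most $2k$.

(b) If $V_k\ne V_{k-1}$, there are unit vectors $a\perp\mathcal K_{k-1}$ and $w$ such that

$$S_0V_k=S_0V_{k-1}\oplus\operatorname{span}a,\qquad \mathcal E_k=\mathcal E_{k-1}+\operatorname{span}w,\qquad w+\rho a\in\mathcal K_{k-1}.$$

**Proof:**

The spaces increase with $k$, so $V_k\subset\mathcal K_{k-1}\subset\mathcal K_k$. By its form, $\mathcal K_k$ contains $AV_k$ and $J_j(I-A)V_k$ and is invariant under each $P_i$. It is therefore invariant under $\Theta$ and $\Pi_j$, and contains $\mathcal E_k$. Moreover $S_0^T\mathcal K_k=V_k$ and $S_j^T\mathcal K_k=\Pi_{j-1}\mathcal E_k$. Each step adds at most two letters. This proves (a).

For (b), choose a unit vector $v\in V_k$ orthogonal to $V_{k-1}$, and let $a=S_0v$. Then $a\perp\mathcal K_{k-1}$. Put $\ell=(I-A^T)^{-1}v$. Since $A^T\mathcal K_{k-1}\subset V_{k-1}\subset\mathcal K_{k-1}$, the Neumann series gives $\ell-v=A^T\ell\in V_{k-1}$. Hence $\mathcal E_k=\mathcal E_{k-1}+\operatorname{span}w$ for

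$$w=\Theta(I-A)\ell=\Theta(I-\rho^2P_0)\ell-\rho a .$$

The first term lies in $\mathcal K_{k-1}$, and its squared norm is

$$\omega^2\|P_0\ell\|^2+\omega\|(I-P_0)\ell\|^2=\omega\,(\|\ell\|^2-\|A^T\ell\|^2)=\omega\|v\|^2=\omega .$$

Thus $\|w\|^2=\omega+\rho^2=1$. □

The next lemma is the heart of the paper. We follow $p+1$ residuals, the $j$th being the best attainable when the last $p-j$ blocks of the design may be chosen freely. One sweep may reduce several of them. However, progress on one residual reveals a new component of the optimal design, and this enlarges the next. As a result their product falls by little more than a factor $\rho$.

**Lemma 2.2**

Let $V_0,\dots,V_k$ be admissible, let $\hat X_k$ be the orthogonal projection of $X$ onto $\mathcal K_k$, and let $\sigma$ be as in (1.2). If the $m$ columns of $Y$ lie in $V_k$, then

$$\|(I-A)Y-X\|_F\ \ge\ \|(I-A)Y-\hat X_k\|_F\ \ge\ \sqrt\omega\;\sigma^{k/m}.$$

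**Proof:**

For $0\le j\le p$, let $Q_{j,k}$ be the orthogonal projector onto the orthogonal complement of

$$\mathcal E_k+\ker\Pi_j=\Pi_j\mathcal E_k\oplus\ker\Pi_j ,$$

and let $G_{j,k}=\hat X_k^TQ_{j,k}\hat X_k$. Then $Q_{0,k}\preceq\dots\preceq Q_{p,k}$ and $G_{j,0}=I$. Part 1 finds how these $m$ by $m$ matrices change in one step, Part 2 bounds their determinants, and Part 3 deduces the result.

*Part 1*

Consider a step with $V_k\ne V_{k-1}$, since otherwise nothing changes. Write $\hat X,Q_j,G_j$ for the quantities at $k-1$, and use primes for those at $k$. Take $a$ and $w$ from Lemma 2.1 and put $Q_{-1}=aa^T$. Since $a$ is orthogonal to $\mathcal E_{k-1}$ and $\ker\Pi_0$, we have $Q_{-1}\preceq Q_0$. For $-1\le j\le p$ define

$$w_j=Q_jw,\qquad d_j=\|w_j\|^2,\qquad \pi_j=\hat X^Tw_j .$$

Then $\pi_{-1}=0$ and

(2.4) $\quad \rho^2=d_{-1}\le d_0\le\dots\le d_p\le1.$

For $j\ge0$,

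$$Q_j'=Q_j-w_jw_j^T/d_j,\qquad \Pi_j\mathcal E_k=\Pi_j\mathcal E_{k-1}\oplus\operatorname{span}w_j .$$

Thus $\mathcal K_k$ arises from $\mathcal K_{k-1}$ by adjoining $a,S_1w_0,\dots,S_pw_{p-1}$. These vectors are orthogonal to each other and to $\mathcal K_{k-1}$.

Both $\mathcal E_k$ and $\Pi_j\mathcal E_k$ lie in $\mathcal K_{k-1}\oplus\operatorname{span}a$. Since $X^Ta=0$, the columns of $X-\hat X$ are orthogonal to this space. By (2.3),

$$X^TS_iw_{i-1}=KX^Tw_{i-1}=K\pi_{i-1},$$

and therefore

$$\hat X'=\hat X+\sum_{i=1}^p\Delta_i,\qquad \Delta_i=K\,S_iw_{i-1}\pi_{i-1}^T/d_{i-1}.$$

If $i>j$, the columns of $\Delta_i$ lie in $\ker\Pi_j$, so $Q_j'\Delta_i=0$. If $i\le j$, they are orthogonal to $\ker\Pi_j$ and to $\mathcal E_k$, so $Q_j'\Delta_i=\Delta_i$. Also $\Delta_i^T\hat X=0$, and $\Delta_i^T\Delta_l=0$ for $i\ne l$. It follows that

(2.5) $\quad G_j'=G_j-\dfrac{\pi_j\pi_j^T}{d_j}+\displaystyle\sum_{i=1}^j\Delta_i^T\Delta_i\ \succeq\ G_j-\frac{\pi_j\pi_j^T}{d_j}+K^2\frac{\pi_{j-1}\pi_{j-1}^T}{d_{j-1}}.$

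*Part 2*

Fix $0\le j\le p$ and put

$$R=Q_j\hat X,\qquad x=w_j-w_{j-1},\qquad s=d_{j-1}/K^2 .$$

Then $G_j=R^TR$, $\ \|x\|^2=d_j-d_{j-1}<d_j-s$, and $\pi_j=\pi_{j-1}+R^Tx$. The Cauchy-Schwarz inequality gives $(\alpha+\beta)^2/d_j\le\alpha^2/s+\beta^2/(d_j-s)$ for all real $\alpha,\beta$. Hence

$$\frac{\pi_j\pi_j^T}{d_j}\preceq\frac{\pi_{j-1}\pi_{j-1}^T}{s}+\frac{R^Txx^TR}{d_j-s}.$$

When this is substituted in (2.5), the terms in $\pi_{j-1}$ cancel and leave

$$G_j'\succeq R^T\Big(I-\frac{xx^T}{d_j-s}\Big)R .$$

By induction all the $G_j$ are positive definite. Since $RG_j^{-1}R^T$ is an orthogonal projector,

(2.6) $\quad \dfrac{\det G_j'}{\det G_j}\ \ge\ 1-\dfrac{\|x\|^2}{d_j-s}\ =\ \dfrac{d_{j-1}-s}{d_j-s}\ \ge\ (1-K^{-2})\dfrac{d_{j-1}}{d_j}.$

*Part 3*

Multiply (2.6) over $j=0,\dots,p$. The quotients telescope, so by (2.4) each step multiplies $\prod_j\det G_j$ by at least $\rho^2(1-K^{-2})^{p+1}=\sigma^{2(p+1)}$. Since $G_{j,k}\preceq G_{p,k}$, we obtain $\det G_{p,k}\ge\sigma^{2k}$, and hence $\operatorname{tr}G_{p,k}\ge\sigma^{2k/m}$.

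The first inequality of the lemma holds because $(I-A)V_k\subset\mathcal K_k$. For the second, $P_0$ commutes with the projector onto $\mathcal K_k$, so $\Theta\hat X_k=\sqrt\omega\hat X_k$. Also $Q_{p,k}\Theta(I-A)Y=0$ and $\|Q_{p,k}\Theta\|\le1$. Therefore

$$\|(I-A)Y-\hat X_k\|_F\ge\sqrt\omega\,\|Q_{p,k}\hat X_k\|_F\ge\sqrt\omega\,\sigma^{k/m}.\quad\square$$

An arbitrary algorithm need not stay in $\mathcal K_k$. We next show that, after replication and a random rotation, leaving it does not help. Revealing a Haar matrix one direction at a time is a standard device; see Dereziński, Epperly and Meyer [2026]. Chewi et al. [2024] use rotational invariance to reduce adaptive algorithms to block Krylov methods. We need a reduction that preserves the number of products exactly.

Identify $R^{n\nu}$ with the $n$ by $\nu$ matrices, on which an $n$ by $n$ matrix $M$ acts from the left. Let $O$ be a Haar distributed orthogonal transformation of $R^{n\nu}$. For orthonormal $b_1,\dots,b_m\in R^n$, write

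$$\tilde M=OMO^T,\qquad \tilde b_i=O(b_ie_1^T).$$

**Lemma 2.3**

Suppose a randomized algorithm is given the $\tilde b_i$, adaptively chooses $q$ pairs $(M_k,z_k)$, and receives the products $\tilde M_kz_k$. Let $\beta>0$, and let $\nu$ be sufficiently large in terms of $n,q,\beta$. Then, with probability at least $1-\beta$, there is a linear map $\Phi:R^{n\nu}\to R^n$ such that $\|\Phi\|\le2$, $\Phi\tilde b_i=b_i$, $\Phi\tilde M=M\Phi$ for every $M$, and

(2.7) $\quad \Phi z_k\in\operatorname{span}\{b_1,\dots,b_m,\ M_1\Phi z_1,\dots,M_{k-1}\Phi z_{k-1}\},\qquad k=1,\dots,q.$

**Proof:**

Fix the seed. Given its values on a subspace, a Haar transformation is uniformly distributed among the isometries between the two orthogonal complements. We may therefore generate $O$ as the run proceeds, starting with the $\tilde b_i$. Let $g_1,\dots,g_q$ be independent standard Gaussian $n$ by $\nu$ matrices.

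Before product $k$, suppose $O^T$ has been defined on a subspace $W_k$ known to the algorithm, where $W_1=\operatorname{span}\{\tilde b_i\}$. Choose a unit vector $\zeta_k\perp W_k$, as a function of the history, with $z_k\in W_k+\operatorname{span}\zeta_k$. Define $O^T\zeta_k$ to be the normalized component of $g_k$ orthogonal to $O^TW_k$. This has the required uniform distribution. If necessary, extend $O$ to $M_kO^Tz_k$ by an independent uniform choice. Put

$$W_{k+1}=W_k+\operatorname{span}\{\zeta_k,\tilde M_kz_k\}.$$

After the last product, complete $O$ uniformly.

Let $\tau\in R^\nu$ be the component of $e_1$ orthogonal to all $nq$ rows of the $g_k$. The mean of $1-\|\tau\|^2$ is $nq/\nu$. By Markov's inequality, $\|\tau\|\ge1/2$ except with probability at most $4nq/(3\nu)$. In that case set

$$\Phi z=(O^Tz)\,\tau/\|\tau\|^2 .$$

The first three properties are immediate. Since $g_k\tau=0$, we have $\Phi\zeta_k\in\Phi W_k$. By induction $\Phi W_k$ is the span in (2.7), and it contains $\Phi z_k$. □

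We can now prove the main result.

**Theorem 2.4**

Let $p\in\{1,2\}$, $0<\rho<1$ and $K>1$. There is a $\Lambda=\Lambda(\rho,K)$ with the following property. For every $N$ and $\beta>0$ there is a probability distribution on problems in $\mathcal Q_p(\rho,\Lambda)$ with convex $f$, such that the output $\hat y$ of any randomized algorithm making $N$ evaluations satisfies

$$\|\hat y-y^*\|\ \ge\ \tfrac14\sqrt{1-\rho^2}\,\Big(\rho^{1/(p+1)}\sqrt{1-K^{-2}}\Big)^{N+1}$$

with probability at least $1-\beta$.

**Proof:**

Take $m=1$. Compress $A$, $P_j$ and $J_j$ to the finite dimensional space spanned by the words of length at most $4N+5$, keeping their names. This preserves (2.2) and $X$. With $y,u_1,\dots,u_p$ in that space, define

(2.8) $\quad c=(I-A)y-\sum_{j=1}^pP_ju_j-b,\qquad f=\tfrac12\|u_p-J_p(I-A)y\|^2,$

and, if $p=2$, let $h=u_1-J_1(I-A)y$.

If $p=1$, then (2.2) gives $F=\frac12\|u_1-J_1b\|^2$. If $p=2$, it gives

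$$h(y(u),u)=u_1-J_1b,\qquad F=\tfrac12\|u_2-J_2(b+P_1u_1)\|^2 .$$

In both cases the problem lies in $\mathcal Q_p(\rho,\Lambda)$ with $\Lambda$ depending only on $\rho$ and $K$, and its solution satisfies $(I-A)y^*=X$.

The random problem is obtained by replacing $A,P_j,J_j,b$ with $\tilde A,\tilde P_j,\tilde J_j,\tilde b$. It belongs to the same class. An evaluation can be carried out by a bounded number of products as in Lemma 2.3:

1. Apply $I$ to each of the submitted vectors $y,u_j,\lambda,\mu$.
2. Apply $A$ and the $J_j(I-A)$ to the single vector $y$.
3. Apply $A^T$, $J_j^T$ and $P_j$ to combinations of vectors already obtained.

Treat $\hat y$ as the state in one further evaluation, and take $\Phi$ from Lemma 2.3.

Let $v_k$ be the image under $\Phi$ of the $k$th submitted state. Suppose that the images of all products from the first $k-1$ evaluations lie in $\mathcal K_{k-1}$. By (2.7), so do the images of the newly submitted vectors, including $v_k$. By Lemma 2.1(a), the images of all products from evaluation $k$ then lie in $\mathcal K_k$. The words involved are too short to be affected by the compression.

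Hence $V_0,\dots,V_{N+1}$ is admissible and $\Phi\hat y\in V_{N+1}$. Lemma 2.2 gives

$$4\|\hat y-y^*\|\ \ge\ \|\Phi(I-\tilde A)(\hat y-y^*)\|=\|(I-A)\Phi\hat y-X\|\ \ge\ \sqrt\omega\,\sigma^{N+1}.\quad\square$$

Since $(I-A^T)^{-1}$ leaves $\mathcal K_k$ invariant, the same proof applies if any prescribed number of **exact adjoint solves** is granted free of charge.

When $c_y$ is symmetric, the adjoint half of an evaluation can serve as a second state sweep. Even so, two simulations are needed to find the solution and its multipliers. This amounts to four solves with $c_y$.

**Theorem 2.5**

Let $0<\rho<1$ and $K>1$. There are positive constants $\Lambda$ and $c_0$, depending only on $\rho$ and $K$, with the following property. For every $N$ and $\beta>0$ there is a distribution on $\mathcal S(\rho,\Lambda)$ such that the output of any randomized algorithm making $N$ evaluations satisfies

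$$\|(\hat y,\hat u,\hat\lambda)-(y^*,u^*,\lambda^*)\|\ \ge\ c_0\big(\rho(1-K^{-2})\big)^{(N+1)/2}$$

with probability at least $1-\beta$.

**Proof:**

Take $p=1$ and $m=2$, compress as before, and write $J=J_1$, $P=P_1$. Let $T$ project onto the words of maximal length, and put

$$E=(I-A)(I-A^T)-\rho^2T .$$

Each basis vector whose word does not begin with 0 heads a chain, obtained by prefixing zeros. The operator $E$ is block diagonal over these chains. On a chain of length one it equals $\omega$. On a longer chain it is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. By Gershgorin's theorem its spectrum lies in $[(1-\rho)^2,(1+\rho)^2]$. The inverse of each block has entries $\rho^{|i-j|}/\omega$, so

(2.9) $\quad x^TE^{-1}x'=x^Tx'/\omega\quad$ whenever $P_0x=P_0x'=0$.

Let $u=(u_1,u_2)$, $\bar y=y-J^Tu_2$ and $\bar\lambda=\lambda-J^Tu_1$. Define the problem through its Lagrangian, which is affine in $\lambda$:

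$$\mathcal L=\tfrac12\|u\|^2-\omega^{-1}u_1^TPu_2-\bar\lambda^TE\bar y+\lambda^T(b_1-Pu_1)+y^T(b_2-Pu_2).$$

The state equation is $E\bar y=b_1-Pu_1$, and the adjoint equation is $E\bar\lambda=b_2-Pu_2$. By (2.9) and $JP=0$,

$$F=\tfrac12\|u\|^2+u_1^TJb_1+u_2^TJb_2 .$$

So the problem lies in $\mathcal S(\rho,\Lambda)$, its optimal design is $u_i^*=-Jb_i$, and $(E\bar y^*,E\bar\lambda^*)=X$.

Randomize as in Theorem 2.4. An evaluation requires $E$ and $JE$ at the two vectors $\bar y$ and $\bar\lambda$, and otherwise only $I$, $P$ and $J^T$. For $v\in\mathcal K_k$ with $k\le2N+2$ we have

$$Ev=(I-A)v',\qquad v'=(I-A^T)v\in\mathcal K_k .$$

Under $\Phi$, each evaluation therefore extends an admissible sequence by two steps, and so does the output. Lemma 2.2, with $k=2N+2$, shows that at the output

$$\|(E\Phi\bar y,E\Phi\bar\lambda)-X\|_F\ge\sqrt\omega\,\sigma^{N+1}.$$

The left side is at most $8(1+K/\sqrt\omega)$ times the error. □

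The last result of this section gives two variants. The bound persists when only the design is wanted, provided the projected Hessian is slightly uncertain. Also, the dimensions above are exponential in $N$, but against a deterministic algorithm they can be linear.

**Corollary 2.6**

(a) Let $0<\xi\le1$. If the projected Hessian is allowed to differ from $I$ by $O(\xi)$, with constant depending only on $\rho$, then Theorem 2.4 holds for $\|\hat u-u^*\|$, with the bound multiplied by $\xi$.

(b) For each deterministic algorithm, the bound of Theorem 2.4 holds on some problem in $\mathcal Q_p(\rho,\Lambda)$ with $O(N)$ variables.

**Proof:**

For (a), append a design vector $u'$ to (2.8) and add $\frac12\|u'-\xi y\|^2$ to $f$. This changes the projected Hessian from $I$ by $O(\xi)$ and needs no further products with the hidden operators. The old variables keep their optimal values, and the optimal $u'$ is $\xi y^*$.

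For (b), let $q=O(N)$ be the number of products in the proof of Theorem 2.4, and take the state space to be $R^t$ with $t=1+(p+1)(N+1)+q$. Extend $A,P_j,J_j$ by zero to $\mathcal F\oplus R^q$. Answer the algorithm by building an isometry from a subspace of $R^t$ into $\mathcal F\oplus R^q$, starting with a preimage of $b$. Each new direction in a query is sent to an unused basis vector of $R^q$. Each new direction in an answer is given an unused direction of $R^t$ as its preimage.

The $\mathcal F$ components of the states generate an admissible sequence. All vectors remain in $\mathcal K_{N+1}\oplus R^q$, whose dimension is at most $t$. Compress the operators to this space, pad with zeros, and complete the isometry. By Lemma 2.1(a), this preserves (2.2) and all answers, and it replaces $X$ by $\hat X_{N+1}$. The second inequality of Lemma 2.2 gives the bound. □

## 3. Algorithms That Attain the Bounds

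Write $z=(y,\lambda)$, set $\mu=0$, and let $z(u)$ solve the state and adjoint equations $\nabla_z\mathcal L=0$. Then $\nabla F(u)=\nabla_u\mathcal L(z(u),u)$. We first record that the two equations can be solved together at essentially the rate $\rho$.

**Lemma 3.1**

Let $\rho<\rho'<1$. On each class of section 2 there is an iteration which, for fixed $u$, uses one evaluation per sweep and satisfies

$$\|z^i-z(u)\|\le\Gamma(\rho')^i\|z^0-z(u)\|,$$

where $\Gamma$ depends only on $\rho$, $\rho'$ and $\Lambda$.

**Proof:**

The equations $(c,-\nabla_y\mathcal L)=0$ have a block triangular matrix $M$. Its diagonal blocks are $c_y$ and $c_y^T$, and its off-diagonal block has norm at most $\Lambda$. On $\mathcal Q_p$ use the iteration with error matrix $(I-M)^i$. On $\mathcal S$ use the Chebyshev iteration for $[(1-\rho)^2,(1+\rho)^2]$.

The error polynomials are bounded by $2(\rho')^i$ on the circle $|\zeta-1|=\rho'$ and on the Bernstein ellipse with parameter $\rho'/\rho$, respectively. On these contours the resolvent of $M$ is bounded in terms of $\rho,\rho',\Lambda$. Cauchy's integral formula gives the result. □

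Let $N(\epsilon)$ be the least $N$ such that some randomized algorithm with $N$ evaluations has error at most $\epsilon$, with probability at least $1/2$, on every problem of the class. The error is measured in $(y,u)$ for $\mathcal Q_p$ and in $(y,u,\lambda)$ for $\mathcal S$. For $\mathcal S$ put $p=1$.

**Theorem 3.2**

For each of the classes $\mathcal Q_1,\mathcal Q_2,\mathcal S$, each $0<\rho<1$ and each $\gamma>0$, all sufficiently large $\Lambda$ satisfy

$$p+1-\gamma\ \le\ \liminf_{\epsilon\to0}\frac{N(\epsilon)}{L/r}\ \le\ \limsup_{\epsilon\to0}\frac{N(\epsilon)}{L/r}\ \le\ p+1 .$$

The upper bound holds for every $\Lambda$.

**Proof:**

Theorems 2.4 and 2.5, with $\beta=1/4$, bound the lower limit below by $r/\log(1/\sigma)$. This tends to $p+1$ as $K\to\infty$.

For the upper bound with $p=1$, compute $z(0)$, set $u=-\nabla F(0)$, and compute $z(u)$. With $p=2$, compute $z(0)$ and set $u_1=-h(y(0),0)$. Then compute $z(u_1,0)$, set $u_2=-\nabla_{u_2}F(u_1,0)$, and compute $z(u_1,u_2)$.

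With exact solves these procedures return the solution. Errors in the solves are amplified by a factor depending only on $\rho$ and $\Lambda$. By Lemma 3.1, each solve needs at most $L/\log(1/\rho')+O(1)$ evaluations. Now let $\rho'\downarrow\rho$. □

If the cross term $\nabla^2_{u_2u_1}F$ is supplied in $\mathcal Q_2$, the middle solve can be omitted. The cost is then two, the lower bound following from $\mathcal Q_1$ with a dummy constraint $u_1=0$. The third simulation is thus due to the cross term alone.

We now let $f$ and $c$ be nonlinear, with $h$ absent, and supply no Hessian. Let $(z^*,u^*)$ be a stationary point of $\mathcal L$ and put $H=\nabla^2F(u^*)$. **We assume that there are $\Gamma\ge1$ and $\delta>0$ such that, whenever $\|u-u^*\|\le\delta$ and $\|z-z(u)\|\le\delta$,**

(3.1) $\quad \Gamma^{-1}I\preceq H\preceq\Gamma I,\qquad \|\nabla^2F(u)-H\|\le\Gamma\|u-u^*\|,\qquad \|z'(u)\|\le\Gamma,$

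(3.2) $\quad \Gamma^{-1}\|z-z(u)\|\le\|\nabla_z\mathcal L\|\le\Gamma\|z-z(u)\|,\qquad \|\nabla_u\mathcal L-\nabla F(u)\|\le\Gamma\|z-z(u)\|,$

**and a solver started at $z^0=z$, using one evaluation per sweep, satisfies**

(3.3) $\quad \|z^i-z(u)\|\le\Gamma\rho^i\|z^0-z(u)\|.$

Conditions (3.1) and (3.2) follow from the implicit function theorem if the second derivatives are Lipschitz continuous, $c_y$ is nonsingular, and $H$ is positive definite. The sweep $z\leftarrow z+(-c,\nabla_y\mathcal L)$ satisfies (3.3) for any $\rho<1$ exceeding the spectral radius of $I-c_y$ at the solution.

The method starts from $u_0$, $z_{-1}$ and a symmetric positive definite $B_0$. It uses forcing terms in the sense of Dembo, Eisenstat and Steihaug [1982], namely

$$\eta_j=\frac{\eta}{\sqrt{j+2}\,\log(j+2)}.$$

Stage $j=0,1,\dots$ is as follows.

(3.4) With $u=u_j$, sweep from $z_{j-1}$ until $\|\nabla_z\mathcal L\|\le\eta_j\|\nabla_u\mathcal L\|$. Call the result $z_j$, and put $g_j=\nabla_u\mathcal L(z_j,u_j)$. Stop if $g_j=0$.

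(3.5) If $j\ge1$, put $s=u_j-u_{j-1}$, $v=g_j-g_{j-1}$ and

$$B_j\leftarrow B_{j-1}+\frac{vv^T}{v^Ts}-\frac{B_{j-1}ss^TB_{j-1}}{s^TB_{j-1}s}.$$

(3.6) $\quad u_{j+1}\leftarrow u_j-B_j^{-1}g_j.$

The $\eta_j$ are square summable but not summable. The next lemma shows that this suffices. It uses the function

$$\psi(B)=\operatorname{tr}(H^{-1}B-I)-\log\det(H^{-1}B)\ \ge 0$$

of Byrd and Nocedal [1989]. If $\psi(B)\le\Psi$, the eigenvalues of $H^{-1}B$ lie in $[e^{-\Psi-1},2\Psi+2]$.

**Lemma 3.3**

Suppose that $B$ is positive definite, $\psi(B)\le\Psi$, $s\neq0$, and $\|v-Hs\|\le\alpha\|s\|$ with $\alpha\le1/(2\Gamma)$. Then the BFGS update $B_+$ is positive definite and

$$\psi(B_+)\le\psi(B)-C^{-1}\frac{\|(B-H)s\|^2}{\|s\|^2}+C\alpha^2,$$

where $C$ depends only on $\Gamma$ and $\Psi$.

**Proof:**

Change variables so that $H=I$, which multiplies $\alpha$ by at most $\Gamma$, and scale so that $\|s\|=1$. Then $v^Ts\ge1/2$, so $B_+$ is positive definite. For a vector $x$ with $t=x^Ts>0$, let

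$$\chi(x)=t-1-\log t+\|x-ts\|^2/t .$$

The trace and determinant formulae for the update give $\psi(B_+)=\psi(B)+\chi(v)-\chi(Bs)$. The result follows from

$$\frac{\|x-s\|^2}{2\max\{1,t\}}\le\chi(x)\le\frac{\|x-s\|^2}{\min\{1,t\}}.\quad\square$$

We convert this into an explicit rate by the arithmetic-geometric mean inequality, as Jin and Mokhtari [2023] do for exact gradients.

**Theorem 3.4**

Assume (3.1)-(3.3) and $\psi(B_0)\le\Psi$. Let $\eta>0$ and $e_{-1}=\|u_0-u^*\|+\|z_{-1}-z^*\|$ be sufficiently small in terms of $\Gamma,\delta,\Psi$. Then the $B_j$ remain positive definite, and the $u_j$ either reach $u^*$ or converge to it Q-superlinearly. For $L\ge16$, every evaluation point after the first

$$\frac{2L}{r}\Big(1+C\,\frac{\log\log L}{\log L}\Big)$$

lies within $\epsilon\,e_{-1}$ of $(z^*,u^*)$. The constant $C$ depends only on $\Gamma,\delta,\Psi,\rho,\eta$, and not on the dimensions.

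**Proof:**

Put $e_j=\|u_j-u^*\|$ and $s_j=u_{j+1}-u_j$. For small $e_j$ we have $e_j/(2\Gamma)\le\|\nabla F(u_j)\|\le2\Gamma e_j$. Let $\eta_j\Gamma^2\le1/2$. By (3.2), the test in (3.4) holds as soon as $\|z-z(u_j)\|\le\eta_je_j/(4\Gamma^2)$, and it implies

(3.7) $\quad \|z_j-z(u_j)\|\le4\Gamma^2\eta_je_j,\qquad \|g_j-H(u_j-u^*)\|\le C(\eta_j+e_j)e_j.$

If $e_j=0$, stage $j$ is the last one, and its sweeps converge to $z^*$. Statements about later stages are then to be omitted.

We show by induction that, for a small constant $\kappa$,

(3.8) $\quad \psi(B_j)\le\Psi+1,\qquad \sum_{i=0}^j(\eta_i^2+e_i^2)\le\kappa.$

Suppose this holds up to $j$. Then $B_j$ and its inverse are bounded. By (3.7),

$$C^{-1}e_j\le\|s_j\|\le Ce_j,\qquad e_{j+1}+\|z_j-z(u_{j+1})\|\le Ce_j .$$

For small $\kappa$, stage $j+1$ therefore stays in the region where the assumptions hold. Applying (3.7) at $j$ and $j+1$ gives

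$$\|g_{j+1}-g_j-Hs_j\|\le C(\eta_j+e_j)\|s_j\| .$$

Let $\theta_i=\|(B_i-H)s_i\|/\|s_i\|$. Summing Lemma 3.3 yields

$$\psi(B_{j+1})\le\Psi+C\kappa\le\Psi+1,\qquad \sum_{i\le j}\theta_i^2\le C .$$

Since $H(u_{i+1}-u^*)=H(u_i-u^*)-g_i+(H-B_i)s_i$, we also have $e_{i+1}\le C(\theta_i+\eta_i+e_i)e_i$. Consequently, for $i\ge0$, $n\ge1$ and $i+n\le j+1$,

(3.9) $\quad \sum_{l=0}^j(e_{l+1}/e_l)^2\le C_1,\qquad e_{i+n}\le(C_1/n)^{n/2}e_i.$

Hence $\sum_{i=0}^{j+1}e_i^2\le\exp(C_1)e_0^2$. As $\sum\eta_i^2\le3\eta^2$, the induction closes when $\eta$ and $e_{-1}$ are small. The first part of (3.9) gives Q-superlinear convergence.

It remains to count evaluations. Let $\epsilon'=\epsilon/C_2$ for a large constant $C_2$, and let $l$ be the first index with $e_l\le\epsilon'e_{-1}$. By (3.9) and (3.3), all points in stages after $l$ have the required accuracy. So do all points in stage $l$ after the first $2+r^{-1}\log(Ce_{l-1}/(\epsilon'e_{-1}))$. A stage $j<l$ uses at most

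$$2+r^{-1}\log\frac{Ce_{j-1}}{\eta_je_j}$$

evaluations. The logarithms telescope, so the total $N$ satisfies

(3.10) $\quad rN\le L+\tfrac12\,l\log(l+2)+C(l+1)\log\log(l+16).$

If $l\ge2$, then (3.9) gives $\epsilon'<(C_1/(l-1))^{(l-1)/2}$. In every case, therefore,

$$\tfrac12\,l\log(l+2)\le L+C(l+1),$$

and so $l\le CL/\log L$. Substituting both estimates in (3.10) completes the proof. □

On quadratic programs the method is invariant under scaling of the initial error, so that error need not be small. With $B_0=I$ and the solver of Lemma 3.1, it attains the value two of Theorem 3.2 on $\mathcal Q_1$ and $\mathcal S$.

## 4. Conclusions

Suppose the projected Hessian is known and work is measured in evaluations of the Lagrangian gradient. Then, in the worst case and to leading order, no one-shot, Krylov or randomized method improves on projected Hessian steps separated by accurate solves. The cost is two simulations, or three when further constraints bring an unknown cross term. For nonlinear problems without further constraints, projected BFGS attains the value two locally.

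The scope of these statements should be kept in mind. The lower bounds concern estimates that are uniform in the dimension, and do not preclude a better asymptotic rate on a fixed problem with few design variables. They do not apply to methods that use matrix entries or coarser models. They become sharp as the bound on the data grows, and the exact rate for a given finite bound remains open. For symmetric state operators we have determined the cost only when the multipliers are required as well. Finally, we have not constructed a quasi-Newton method attaining the value three on nonlinear problems with further constraints.
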